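# The accuracy limit of Benders-type decomposition with a convex master problem and δ-optimal subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mazzi, McKinnon and Zhang combine Adaptive Benders decomposition with SDDP and solve each subproblem to a fixed tolerance $\delta$. They prove convergence to an $\epsilon$-optimal solution when $\epsilon>2\delta\Pi$, where $\Pi$ is the total weight of the subproblems. This paper finds the best constant that can replace 2 when the master problem is convex, subgradients are bounded, and the subproblems are seen only through their bounds and cuts. The constant is $n/(n+1)$, where $n$ is the number of master variables passed to one subproblem. It does not depend on how many subproblems there are or how they are coupled. We show that (1) no method does better, even in expectation and with unlimited calls, (2) a deterministic method certifies any accuracy above this limit with a number of calls polynomial in the dimensions and the inverse relative margin, although its master problem has exponential size, and (3) a second method, which avoids that large master problem, approaches the constant $(n+1)/(n+2)$. Decisions can therefore be certified more accurately than the subproblems are solved.

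## 1 Introduction

We consider the block-separable problem

$$
\mathbf{MP}:\qquad F^*=\min_{\mathbf x\in\mathcal X}F(\mathbf x),\qquad F(\mathbf x)=f(\mathbf x)+\sum_{i\in\mathcal I}\pi_i\,g(x_i), \tag{1}
$$

in which the $x_i\in\mathbb R^n$ are subvectors of $\mathbf x$ that may overlap, and $\pi_i\ge0$. Write $N=|\mathcal I|$ and $\Pi=\sum_i\pi_i>0$. The *error* of a decision $\mathbf x$ is $F(\mathbf x)-F^*$.

In [1], $g(x)$ is the value of a multistage stochastic linear program. It is evaluated by Stochastic Dual Dynamic Programming (SDDP), which stops once its lower and upper bounds are within $\delta$. Theorem 3 of [1] guarantees error at most $\epsilon$ whenever $\epsilon>2\delta\Pi$. We ask how far this condition can be weakened by any method that uses the same subproblem solver. Table 1 gives the answer.

**Table 1.** The infimum of the ratios $\epsilon/(\delta\Pi)$ that can be guaranteed.

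| Goal | Limit |
|---|---|
| Bounds on $F^*$ that are within $\epsilon$ of each other | $1$ |
| Error at most $\epsilon$, integer master, deterministic method | $1$ |
| Error at most $\epsilon$, convex master | $n/(n+1)$ |

The first two rows are elementary. The last row is the subject of this paper.

### 1.1 Prior work

The algorithm of [1] builds on Benders decomposition [2], SDDP [3] and adaptive oracles [4]. Inexact cuts were analysed for Benders decomposition in [5] and for SDDP in [6]. For oracles of fixed accuracy, bundle methods [7, 8] and non-accelerated first-order methods [9] reach an error close to that of the oracle, which for (1) is $\delta\Pi$. As far as we know, no earlier method has a general guarantee below $\delta\Pi$.

Work on oracle complexity has addressed other questions. The noise level at which optimisation from function values alone becomes intractable is studied in [10]. With exact oracles, decomposable problems can be solved with a number of calls nearly linear in the sum of the block dimensions [11]. The cost of one SDDP run is bounded in [12, 13].

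Several of our tools are classical. The ratio $n/(n+1)$ occurs in the Minkowski–Radon theorem on the centroid of a convex body, for which the simplex is extremal [14]. That theorem covers the special case of one block with $f=0$ and constant bounds on $g$. Our first algorithm deletes inconsistent candidates, as the halving algorithm does [15]. Its analysis compares trace with rank, a standard device [16]. Our second algorithm adapts the simplex exchange of [17] and uses online gradient descent [18].

### 1.2 Contributions

The paper contributes (1) a lower bound of $\frac n{n+1}\delta\Pi$, realised by runs of the SDDP algorithm of [1], (2) an algorithm for convex master problems that approaches this bound with polynomially many subproblem calls and has a valid error bound at every iteration, and (3) an algorithm built from small convex steps that approaches $\frac{n+1}{n+2}\delta\Pi$. The main technical step is Lemma 3. It shows that while the certified error exceeds the limit by a margin, one call can rule out an inverse-polynomial share of the weighted candidates.

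### 1.3 Paper structure

Section 2 states the oracle model and the assumptions. Section 3 proves the lower bound, and Section 4 gives the matching algorithm. Section 5 presents the exchange algorithm. Section 6 concludes.

## 2 Oracle model and assumptions

### 2.1 Subproblem oracle

Let $X=[0,1]^n$. A *$\delta$-oracle*, called at $x\in X$, returns an affine function $\ell$ and a number $\overline\theta$ such that

$$
\ell\le g\ \text{ on }X,\qquad g(x)\le\overline\theta\le\ell(x)+\delta. \tag{2}
$$

Its answers may depend on earlier calls. A method knows $f$, $\mathcal X$, the weights and $\delta>0$. It learns about $g$ only through calls, and it cannot ask for a smaller tolerance.

Validity of the cut is a hypothesis here, as it is in [1, Theorem 3]. It is not automatic when cuts are shared over both $x$ and the noise $b$. For example, $1-xb$ is convex in each variable but lies below its tangent plane at the origin on $(0,1]^2$. Our examples do not use that kind of sharing.

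### 2.2 Assumptions

We assume that (1) $\mathcal X$ is nonempty, compact and convex, with every $x_i\in X$, (2) $f$ is convex and continuous, and (3) $g$ is convex and has a subgradient of $\ell_1$-norm at most $\alpha$ at each point of $X$. The known constant $\alpha>0$ also bounds the $\ell_1$-norms of the slopes of the cuts. Convexity of the master problem is not required in [1]; Theorem 1 shows that we cannot drop it.

Put $G=\alpha+\delta$. Both algorithms begin with a call at $0$ and subtract $\ell(0)$ from $g$. We may therefore assume in Sections 4 and 5 that $|g|\le G$.

## 3 A lower bound realised by SDDP

### 3.1 The instances

Let $\beta_1(x),\dots,\beta_n(x)$ be the coordinates of $x$, and let $\beta_0(x)=1-\mathbf 1^\top x$. These are the barycentric coordinates of the simplex $\Delta=\{x:\beta_j(x)\ge0\text{ for all }j\}$. For $j=0,\dots,n$, define

$$
V_j(x,y)=2\delta\Big(\max\{0,-\beta_0(x),\dots,-\beta_n(x),\,y-\beta_j(x)\}-\mathbf 1^\top x\Big).
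$$

Subproblem $j$ has two stages, one Markov state and two equally likely scenarios. The first stage has no cost. Its constraints set the state to $y=0$ in the first scenario and to $y=1$ in the second. The second stage is the epigraph linear program with value $V_j(x,y)$. Thus

$$
g_j(x)=\tfrac12V_j(x,0)+\tfrac12V_j(x,1).
$$

Each $g_j$ is convex and nonincreasing, as the adaptive oracles of [1] require, and we can take $\alpha=4n\delta$. The Lipschitz constant of $V_j$ in $y$ is $\mathrm{M_y}=2\delta$.

The function $m(x)=V_j(x,0)$ does not depend on $j$. Fix subgradients $\lambda(x)\in\partial m(x)$, with $\lambda(x)=-2\delta\mathbf 1$ on $\Delta$.

**Lemma 1.** *Start Algorithm 2 of [1] afresh at any $x$, and break ties in its path rule in favour of the first scenario. With a valid choice of subgradient, it stops after one iteration and returns*

$$
\ell(z)=m(x)+\lambda(x)^\top(z-x),\qquad\overline\theta=m(x)+\delta. \tag{3}
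$$

*These answers satisfy (2) for every $g_j$.*

*Proof.* Both scenarios initially have infinite gap, so the second stage is solved at $y=0$. We have $V_j(z,y)\ge m(z)$ everywhere, with equality at $y=0$. Hence $(\lambda(x),0)$ is a subgradient of $V_j$ at $(x,0)$.

With this cut, the lower envelope equals $m(x)$ in both scenarios. The upper envelope equals $m(x)$ in the first scenario and $m(x)+\mathrm{M_y}$ in the second. The expected gap is $\delta$, so the algorithm stops. Finally, $m\le g_j\le m+\delta$, which gives (2). ∎

### 3.2 The lower bound

For any $N$ and any weights, take $\mathcal X=\Delta^N$ and $f(\mathbf x)=2\delta\sum_i\pi_i\mathbf 1^\top x_i$.

**Theorem 1.** *Let the oracle be (3), and allow any number of calls.*

*i) Every method, deterministic or randomised, has expected error at least $\frac n{n+1}\delta\Pi$ on one of the $n+1$ instances.*

*ii) Bounds $\mathrm L\le F^*\le\mathrm U$ that are valid for every $g$ consistent with the answers satisfy $\mathrm U-\mathrm L\ge\delta\Pi$.*

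*iii) If all $x_i$ are required to equal a common integer point of $\Delta$, every deterministic method has error $\delta\Pi$ on one of the instances.*

*iv) If $\eta\sum_i\pi_i\mathbf 1^\top x_i$ is added to $f$, where $0<\eta<\delta$, then Benders decomposition started at $0$ has error $(\delta-\eta)\Pi$ on instance 1.*

*Proof.* On $\mathcal X$, the objective of instance $j$ is

$$
F_j(\mathbf x)=\delta\sum_i\pi_i\big(1-\beta_j(x_i)\big),
$$

and its minimum is $0$.

*i)* For every $\mathbf x$, the average of $F_j(\mathbf x)$ over $j$ is $\frac n{n+1}\delta\Pi$. By Lemma 1, the distribution of the output does not depend on $j$.

*ii)* Both $m$ and $m+\delta$ are consistent with (3), and their optimal values differ by $\delta\Pi$.

*iii)* An integer point of $\Delta$ is a vertex, at which some $\beta_j$ vanishes.

*iv)* The first cut equals $m$ on $\Delta$. From then on, the relaxed master problem has the unique solution $\mathbf x=0$. Its true cost is $\delta\Pi$, while the optimal cost is $\eta\Pi$. ∎

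The constant 1 in parts *ii)* and *iii)* is approached by Benders decomposition that solves all blocks in each iteration, for any compact $\mathcal X$. The argument is standard. The cutting-plane models increase, lie below $g$ and are uniformly Lipschitz, so they converge uniformly. The violations of the new cuts therefore tend to zero. The gap is at most $\delta\Pi$ plus the weighted sum of these violations.

## 4 Regret-based decomposition

By Theorem 1 *ii)*, an error below $\delta\Pi$ cannot in general be certified by bounding $F(\mathbf x)$ and $F^*$ separately. We bound their difference directly. Fix a margin $0<\gamma\le G$, and put

$$
c_n=\frac n{n+1},\qquad\rho=\frac G\gamma,\qquad\eta=\frac\gamma7,\qquad B=7G,\qquad\theta=\frac{\eta^4}{2B^3}.
$$

### 4.1 Valid error bounds

We use three finite sets.

* **Decisions.** Divide $X$ into closed cubes of side $1/\lceil\alpha/\eta\rceil$. For each feasible assignment of one cube to each block, choose a minimiser of $f$ among the decisions that respect the assignment. These minimisers form $\mathcal Z\subset\mathcal X$.
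* **Affine functions.** The set $\mathcal A$ consists of the affine functions with intercept in $\frac\eta2\mathbb Z\cap[-3G,3G]$ and slope in a fixed $\eta/4$-net of the $\ell_1$-ball of radius $\alpha$. The net can be chosen inside the ball, with at most $(1+8\alpha/\eta)^n$ points.
* **Levels.** Let $\mathcal S=\eta\mathbb Z\cap[-2G,2G]$.

A *candidate* is a tuple $h=(\mathbf z,(A_i,s_i)_{i\in\mathcal I})$ with $\mathbf z\in\mathcal Z$, $A_i\in\mathcal A$, $s_i\in\mathcal S$ and $A_i(z_i)\le s_i$. It represents the guess that $A_i\le g$ and $g(z_i)\le s_i$ for all $i$. Its *regret* at $\mathbf x$ is

$$
r_h(\mathbf x)=f(\mathbf x)-f(\mathbf z)+\sum_i\pi_i\big(A_i(x_i)-s_i\big).
$$

Let $\mathcal H_0$ be the set of all candidates. Then

$$
H:=1+\log|\mathcal H_0|=O\big(Nn\log(2\rho)\big).
$$

Every candidate has $|A_i|\le4G$ on $X$ and $|s_i|\le2G$. A call at $x$ with cut $\ell$ *refutes* $h$ if, for some $i$,

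$$
A_i(x)>\ell(x)+\delta\qquad\text{or}\qquad\ell(z_i)>s_i. \tag{4}
$$

**Lemma 2.** *For every $\mathbf x\in\mathcal X$, there is a candidate $h$ that no call can refute and that satisfies $F(\mathbf x)-F^*\le r_h(\mathbf x)+3\eta\Pi$.*

*Proof.* Take a tangent of $g$ at $x_i$ whose slope has norm at most $\alpha$. Its intercept has absolute value at most $2G$. Move its slope to the net, and lower its intercept to the grid by an amount between $\eta/4$ and $3\eta/4$. This gives $A_i\in\mathcal A$ with $A_i\le g$ on $X$ and $A_i(x_i)\ge g(x_i)-\eta$.

Let $\mathbf x^*$ be optimal, and let $\mathbf z\in\mathcal Z$ correspond to cubes containing the $x_i^*$. Then $f(\mathbf z)\le f(\mathbf x^*)$ and $g(z_i)\le g(x_i^*)+\eta$. Round $g(z_i)$ up to $s_i\in\mathcal S$.

Since $A_i(z_i)\le g(z_i)\le s_i$, this tuple is a candidate. By (2), neither inequality in (4) can hold. Adding the three rounding errors gives the bound. ∎

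### 4.2 A trace inequality

Consider one block and two candidates $h,h'$. If both describe convex functions that are within $\delta$ of each other, then $A_h(z_{h'})\le s_{h'}+\delta$. There are too many pairs to enforce this one pair at a time. The next lemma shows that approximate averaged versions of the inequality are enough.

**Lemma 3.** *Let $h,h'$ be independent draws from a distribution with finite support. Attach to each $h$ a point $z_h\in X$, a number $|s_h|\le2G$ and an affine function $A_h$, with $|A_h|\le4G$ on $X$ and $A_h(z_h)\le s_h$. Put*

$$
k(h,h')=\delta+s_{h'}-A_h(z_{h'}),\qquad\bar z=\mathbb Ez_h.
$$

*Suppose that, for all sets $P$ and $Q$,*

$$
\mathbb E\big[k(h,h')\,1_P(h)\,1_Q(h')\big]\ge-\theta. \tag{5}
$$

*Then $\mathbb E[A_h(\bar z)-s_h]\le c_n\delta+3\eta$.*

*Proof.* Since $\mathbb Ek=\delta-\mathbb E[A_h(\bar z)-s_h]$, we must show that $\mathbb Ek\ge\frac{\delta}{n+1}-3\eta$. Define

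$$
k_0(h,h')=\delta+s_h-A_h(z_{h'}),\qquad d(h)=\tfrac12\,\mathbb E_{h'}\big[k(h,h')+k(h',h)\big].
$$

The kernel $k_0$ is affine in $z_{h'}$, so its rank is at most $n+1$. Also $|k_0|\le B$ and $k_0(h,h)\ge\delta$. The difference $k-k_0=s_{h'}-s_h$ is antisymmetric, so $k$ and $k_0$ have the same quadratic form.

*Step 1: the quadratic form.* For $u,v\in[-M,M]$,

$$
(u-v)^2=2\iint_{-M<a<b<M}\big(1_{u<a}1_{v>b}+1_{u>b}1_{v<a}\big)\,da\,db.
$$

The domain of integration has area $2M^2$. If $|\phi|\le M$, then (5) gives

$$
\mathbb E\big[k(h,h')(\phi(h)-\phi(h'))^2\big]\ge-8M^2\theta.
$$

Expanding the square, we obtain

$$
\mathbb E\big[k_0(h,h')\phi(h)\phi(h')\big]\le\mathbb E[d\phi^2]+4M^2\theta. \tag{6}
$$

*Step 2: normalisation.* Let $D=\max\{d,0\}+\eta$. Apply (5) with one set equal to $\{d<0\}$ and the other equal to the whole support, in both orders. This gives $\mathbb E\max\{-d,0\}\le\theta\le\eta$. Since $\mathbb Ed=\mathbb Ek$,

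$$
\mathbb ED\le\mathbb Ek+2\eta. \tag{7}
$$

On functions defined on the support, introduce the inner product and operator

$$
\langle\phi,\psi\rangle=\mathbb E[D\phi\psi],\qquad(T\phi)(h)=\frac{\mathbb E_{h'}[k_0(h,h')\phi(h')]}{D(h)}.
$$

The left side of (6) is $\langle\phi,T\phi\rangle$. By Jensen's inequality,

$$
\operatorname{tr}T=\mathbb E\,\frac{k_0(h,h)}{D(h)}\ge\frac{\delta}{\mathbb ED}. \tag{8}
$$

*Step 3: the trace.* Take a singular value decomposition $T=\sum_j\sigma_j\phi_j\langle\psi_j,\cdot\rangle$, with orthonormal families $(\phi_j)$ and $(\psi_j)$. It has at most $n+1$ terms, and

$$
\operatorname{tr}T=\sum_j\sigma_j\langle\psi_j,\phi_j\rangle=\sum_j\langle\phi_j,T\phi_j\rangle.
$$

A term with $\sigma_j\le1$ is at most 1. If $\sigma_j>1$, then $\phi_j=T\psi_j/\sigma_j$ and $\eta\,\mathbb E\psi_j^2\le1$, so pointwise

$$
|\phi_j|\le\frac B\eta\,\mathbb E|\psi_j|\le B\eta^{-3/2}.
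$$

By (6) and $d\le D$, such a term is at most $1+4B^2\eta^{-3}\theta=1+2\eta/B$. Thus $\operatorname{tr}T\le(n+1)(1+2\eta/B)$. Combining this with (8), $\delta\le B$ and $n\ge1$ gives

$$
\mathbb ED\ge\frac{\delta}{n+1}\Big(1-\frac{2\eta}B\Big)\ge\frac\delta{n+1}-\eta.
$$

The claim now follows from (7). ∎

### 4.3 Regret-based decomposition algorithm

Algorithm 1 solves one subproblem per iteration and shares the answer among all blocks. Its master problem minimises a smoothed worst-case regret.

**Algorithm 1: regret-based decomposition**

Set $\mathcal H:=\mathcal H_0$ and $\tau:=\eta\Pi/H$. Repeat the following steps.

1. Find a minimiser $\hat{\mathbf x}$ over $\mathcal X$ of $\Phi(\mathbf x)=\tau\log\sum_{h\in\mathcal H}\exp(r_h(\mathbf x)/\tau)$.
2. If $\max_{h\in\mathcal H}r_h(\hat{\mathbf x})\le(c_n\delta+4\eta)\Pi$, return $\hat{\mathbf x}$.
3. Let $\nu$ be the distribution on $\mathcal H$ proportional to $\exp(r_h(\hat{\mathbf x})/\tau)$.
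4. Find a block $i$ and sets $P,Q\subset\mathcal H$ for which the data $(A_i,z_i,s_i)$ violate (5) under $\nu$.
5. Call the oracle at $x=\mathbb E_\nu[z_i\mid Q]$, and delete all refuted candidates from $\mathcal H$.

By Lemma 2, $\mathcal H$ is never empty, and $\max_hr_h(\hat{\mathbf x})+3\eta\Pi$ is a valid error bound at every iteration.

#### Convergence proof of the regret-based decomposition

**Lemma 4.** *If the algorithm does not stop in step 2, then step 4 can be carried out.*

*Proof.* Writing $\operatorname{Ent}$ for Shannon entropy, we have

$$
\max_hr_h(\hat{\mathbf x})\le\Phi(\hat{\mathbf x})=\mathbb E_\nu r_h(\hat{\mathbf x})+\tau\operatorname{Ent}(\nu)\le\mathbb E_\nu r_h(\hat{\mathbf x})+\eta\Pi.
$$

Hence $\mathbb E_\nu r_h(\hat{\mathbf x})>(c_n\delta+3\eta)\Pi$.

The function $\Phi-f$ is smooth and convex. Its gradient at $\hat{\mathbf x}$ equals that of the affine function $\mathbb E_\nu r_h-f$, with $\nu$ held fixed. Therefore $\hat{\mathbf x}$ also minimises $\mathbb E_\nu r_h$ over $\mathcal X$.

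Let $\bar{\mathbf z}=\mathbb E_\nu\mathbf z$. Convexity of the master problem gives $\bar{\mathbf z}\in\mathcal X$ and $f(\bar{\mathbf z})\le\mathbb E_\nu f(\mathbf z)$. It follows that

$$
(c_n\delta+3\eta)\Pi<\mathbb E_\nu r_h(\bar{\mathbf z})\le\sum_i\pi_i\,\mathbb E_\nu\big[A_i(\bar z_i)-s_i\big].
$$

The conclusion of Lemma 3 thus fails for some block, and so does (5). ∎

**Lemma 5.** *Whatever the oracle answers, step 5 deletes candidates of total $\nu$-probability at least $\theta/(2B)$.*

*Proof.* Since the $A_i$ are affine, the violation of (5) reads

$$
\nu(P)\,\nu(Q)\,\Big(\mathbb E_\nu[A_i(x)\mid P]-\mathbb E_\nu[s_i\mid Q]-\delta\Big)>\theta. \tag{9}
$$

The returned cut satisfies $\ell(x)=\mathbb E_\nu[\ell(z_i)\mid Q]$. The bracket in (9) therefore equals

$$
\mathbb E_\nu\big[A_i(x)-\ell(x)-\delta\mid P\big]+\mathbb E_\nu\big[\ell(z_i)-s_i\mid Q\big].
$$

Consequently,

$$
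\theta<\mathbb E_\nu\Big[\big(A_i(x)-\ell(x)-\delta\big)_++\big(\ell(z_i)-s_i\big)_+\Big].
$$

The integrand vanishes on candidates that are not refuted. By (2), it is at most $|A_i(x)-g(x)|+|g(z_i)-s_i|\le2B$. ∎

**Theorem 2.** *Under the assumptions of Section 2.2, let $0<\gamma\le\alpha+\delta$ and $\rho=(\alpha+\delta)/\gamma$. For every $\delta$-oracle, Algorithm 1 returns a decision with error at most*

$$
\Big(\frac n{n+1}\,\delta+\gamma\Big)\Pi.
$$

*It makes $O\big(Nn\rho^5\log(2\rho)\big)$ calls, with an absolute implied constant. It also makes at most $1+(50\rho)^{4n}$ calls, whatever the number of blocks.*

*Proof.* The error bound follows from step 2, Lemma 2 and $7\eta=\gamma$.

Evaluating $\Phi$ at a minimiser of $f$ shows that initially $\min\Phi\le(6G+\eta)\Pi\le B\Pi$. Deleting candidates of $\nu$-probability $p$ changes $\Phi(\hat{\mathbf x})$ by $\tau\log(1-p)\le-\tau p$. By Lemma 5, each call therefore lowers $\min\Phi$ by at least $\tau\theta/(2B)$. Whenever the algorithm does not stop, $\min\Phi>0$. Including the initial call, the number of calls is at most

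$$
2+\frac{2B^2\Pi}{\tau\theta}=2+4H\Big(\frac B\eta\Big)^5=2+4H(49\rho)^5.
$$

For the second bound, let $x'$ be an earlier point called in step 5, with cut $\ell'$. No remaining candidate is refuted by that call, so

$$
\mathbb E_\nu[A_i(x)\mid P]\le\ell'(x')+\delta+\alpha\|x-x'\|_\infty,
$$

$$
\mathbb E_\nu[s_i\mid Q]\ge\ell'(x)\ge\ell'(x')-\alpha\|x-x'\|_\infty.
$$

By (9), $\|x-x'\|_\infty>\theta/(2\alpha)$. The cube contains at most $\lceil2\alpha/\theta\rceil^n\le(50\rho)^{4n}$ points with this separation. ∎

## 5 Exchange algorithm

The master problem of Algorithm 1 has exponentially many terms. This section avoids it, at the price of replacing $n$ by $n+1$ in the constant. Throughout, $0<\gamma\le\delta$ and $\rho=G/\gamma$. We now set

$$
K=n+2,\qquad\eta=\frac\gamma{4\delta},\qquad S=\frac{4G}\delta+1.
$$

### 5.1 One subproblem with a linear price

Fix a price $\lambda$ with $\|\lambda\|_1\le\alpha$, and put

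$$
p(x)=\frac{g(x)-\lambda^\top x+2G}{\delta}.
$$

Then $0\le p\le S-1$ on $X$. After the same transformation, a call at $x$ gives an affine $\ell\le p$ with $p(x)\le\ell(x)+1$. We call a point $(x,s)$ of $W=X\times[0,S]$ *admissible* if $p(x)\le s+1$.

Algorithm 2 maintains a simplex in $W$ with $K$ admissible vertices $w_j=(z_j,s_j)$. Its barycentric coordinates are denoted by $\beta_j$.

**Algorithm 2: simplex exchange**

Start with the vertices $(0,S-1),(0,S),(e_1,S),\dots,(e_n,S)$.

1. For each $j$, form the convex set $C_j=\{w=(x,s)\in W:\beta_j(w)\ge e^{K(s-s_j+\eta)}\}$.
2. For each nonempty $C_j$, start from any $w=(x,s)\in C_j$ and repeat the following $\lfloor S^2(n+S^2)/\eta^2\rfloor+1$ times.
   * Call the oracle at $x$. If $\ell(x)\le s$, replace $w_j$ by $w$ and return to step 1.
   * Otherwise, replace $w$ by the Euclidean projection of $w-\eta S^{-2}(\nabla\ell,-1)$ onto $C_j$.
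3. Return $\xi(\lambda)=\sum_jq_jz_j$, where $q_j=e^{-Ks_j}/Z$ and $Z=\sum_je^{-Ks_j}$.

**Lemma 6.** *Algorithm 2 makes $O(n^3\rho^8)$ calls. Its output minimises $g(x)-\lambda^\top x$ over $X$ to within $\frac{n+1}{n+2}\delta+\frac\gamma2$.*

*Proof.* A new vertex is admissible because $\ell(x)\le s$. An exchange multiplies the volume of the simplex by $\beta_j(w)$. It therefore lowers

$$
\Psi=\sum_js_j-\frac1K\log\operatorname{vol}
$$

by at least $\eta$. Initially $\Psi\le KS+\log K$. Always $\Psi\ge-S$, since the volume is at most $S$. There are thus at most $3KS/\eta$ exchanges. The bound on calls follows from $S\le5\rho$ and $1/\eta\le4\rho$.

Let $x^*$ minimise $p$, and put $s^*=p(x^*)+\eta$ and $w^*=(x^*,s^*)\in W$. We claim that at termination $w^*$ lies in no $C_j$. Suppose that $w^*\in C_j$. At each unsuccessful call, the vector $\zeta=(\nabla\ell,-1)$ satisfies $\|\zeta\|_2\le S$ and

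$$
\zeta^\top(w-w^*)=\big(\ell(x)-s\big)-\big(\ell(x^*)-s^*\big)\ge\eta.
$$

Each projection step then lowers $\|w-w^*\|_2^2$ by at least $\eta^2/S^2$. This quantity starts at no more than $n+S^2$, so the calls cannot all be unsuccessful. The claim follows.

Put $t=Z^{-1}e^{-K(s^*+\eta)}$. The claim says that $\mu_j=q_j-t\beta_j(w^*)>0$ for every $j$. Since $\sum_j\mu_j=1-t$, the right side of

$$
\sum_jq_jw_j=tw^*+\sum_j\mu_jw_j
$$

is a convex combination. Convexity and admissibility give

$$
p(\xi(\lambda))\le ts^*+\sum_j\mu_j(s_j+1)=\sum_jq_js_j+1-t.
$$

Moreover,

$$
\sum_jq_js_j=\frac{\operatorname{Ent}(q)-\log Z}K\le s^*+\eta+\frac{\log(Kt)}K\le s^*+\eta+t-\frac1K.
$$

Hence $p(\xi(\lambda))\le p(x^*)+1-\frac1K+2\eta$. Multiplying by $\delta$ completes the proof. ∎

### 5.2 Coordination of the subproblems

Let $\Lambda$ be the $\ell_1$-ball of radius $\alpha$, and let $R=\lceil4n\alpha^2/\gamma^2\rceil$. Start with $\lambda_i^1=0$. For $r=1,\dots,R$, compute

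$$
\mathbf x^r\in\arg\min_{\mathbf x\in\mathcal X}\Big\{f(\mathbf x)+\sum_i\pi_i\lambda_i^{r\top}x_i\Big\},\qquad\xi_i^r=\xi(\lambda_i^r). \tag{10}
$$

Then let $\lambda_i^{r+1}$ be the Euclidean projection of $\lambda_i^r+\frac{\alpha}{\sqrt{nR}}(x_i^r-\xi_i^r)$ onto $\Lambda$. Return the average $\bar{\mathbf x}$ of the $\mathbf x^r$.

**Theorem 3.** *Under the assumptions of Section 2.2, and for $0<\gamma\le\delta$, the decision $\bar{\mathbf x}$ has error at most $\big(\frac{n+1}{n+2}\delta+\gamma\big)\Pi$. The method solves $O(n\rho^2)$ master problems (10). It makes $O(Nn^4\rho^{10})$ calls and projections, each projection being onto an explicit convex set of dimension at most $n+1$.*

*Proof.* Compare both choices in (10) with an optimal solution of (1) and add the inequalities. By Lemma 6,

$$
f(\mathbf x^r)+\sum_i\pi_i\big[g(\xi_i^r)+\lambda_i^{r\top}(x_i^r-\xi_i^r)\big]\le F^*+\Big(\frac{n+1}{n+2}\delta+\frac\gamma2\Big)\Pi. \tag{11}
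$$

For $\lambda\in\Lambda$, expand $\|\lambda_i^{r+1}-\lambda\|_2^2$ and sum over $r$, as in [18]. Since $\|\lambda\|_2\le\alpha$ and $\|x_i^r-\xi_i^r\|_2^2\le n$, this gives

$$
\frac1R\sum_r(\lambda-\lambda_i^r)^\top(x_i^r-\xi_i^r)\le\alpha\sqrt{n/R}\le\frac\gamma2.
$$

Choose $\lambda\in\Lambda$ to be a subgradient of $g$ at $\bar x_i$. Then

$$
g(\bar x_i)\le\frac1R\sum_r\big[g(\xi_i^r)+\lambda^\top(x_i^r-\xi_i^r)\big]\le\frac1R\sum_r\big[g(\xi_i^r)+\lambda_i^{r\top}(x_i^r-\xi_i^r)\big]+\frac\gamma2.
$$

Averaging (11) over $r$ and using the convexity of $f$ gives the error bound. The counts follow from Lemma 6. ∎

## 6 Conclusions

For convex master problems whose subproblems are available only through a $\delta$-oracle, the condition $\epsilon>2\delta\Pi$ of [1] can be weakened to $\epsilon>\frac n{n+1}\delta\Pi$, and no smaller constant is possible. Ordinary Benders decomposition approaches the constant 1. Going below 1 requires a different master problem and a stopping rule based on regret. This last gain is a half when $n=1$ and becomes small as $n$ grows.

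Our bounds count subproblem calls and convex steps, and we make no claim about practical running time. It remains open whether the constant $n/(n+1)$ can be approached in polynomial time, and whether the dependence on $1/\gamma$ can be made logarithmic.
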